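\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{^{\rm T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\var}{var}

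\begin{document}

\title{Estimating One Coefficient in Sparse Regression with Bounded Covariates: The $n^{3/4}$ Threshold for Robustness to Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-0.5in}

\begin{abstract}
Composite quantile regression and related methods need no moment condition on the errors, and they can be much more efficient than least squares. We determine how far these two advantages extend when one coefficient of an $s$-sparse linear model is estimated from $n$ observations. The errors are independent of the $p$ covariates, which are bounded and have a known, well-behaved covariance matrix, for instance the identity.

Let $p$ lie between $n$ and a power of $n$, and let $s$ be at most a small multiple of $n/\log^3 n$. Over such designs and all error laws that put mass $0.9$ on an interval of length two, the minimax rate is $n^{-1/2}+s\,n^{-5/4}$, up to logarithmic factors in the second term. Root-$n$ estimation without moment conditions therefore ends at sparsity $n^{3/4}$.

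Above this threshold the efficiency gain disappears as well. Suppose $s\geq n^\gamma$ with $\gamma>3/4$, $p/n\to\infty$, and the errors are infinitely divisible with a Lipschitz log-density, as the Student $t$, logistic and Laplace laws are. Under a bounded design with identity covariance, no estimator has asymptotic minimax variance below the error variance, even if the error law is known. Debiased least squares attains this bound when the variance is finite and $s\log^3(np)=o(n)$. When the variance is infinite, no estimator is uniformly root-$n$ consistent.

The lower bounds rest on showing that undetectably small coefficients can combine into gross outliers. The upper bounds use a quantile-based pilot estimator that we do not know how to compute in polynomial time.
\end{abstract}

\section{Introduction}
\label{sec:1}

Let a response $y$ and a covariate vector $\bx\in\RR^p$ follow the linear model $y=\bx\T\bbeta^*+\varepsilon$, where the error $\varepsilon$ is independent of $\bx$ and $\bbeta^*$ has at most $s$ non-zero entries. For fixed $p$, the case for replacing least squares is well established. Composite quantile regression (CQR) needs no moment of $\varepsilon$, loses little under normality, and can gain without limit under heavy tails \citep{ZY2008}. Adaptive estimators even attain the Fisher information bound \citep{B1982}.

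A large literature carries these benefits to high dimensions; see \cite{BC2011}, \cite{GZ2020} and \cite{Wang2020}. Our starting point is \cite{MZ2022}. For sub-Gaussian covariates, they prove that penalized convolution-smoothed CQR attains the Lasso rate with no moment condition. They also prove an oracle property when all non-zero coefficients are large enough to be detected.

Without such a signal strength condition, an individual coefficient is estimated by debiasing \citep{ZZ2014,vdG2014}. If the covariance matrix $\Sigma$ of $\bx$ is unknown, confidence intervals of length $n^{-1/2}$ generally require $s\log p\lesssim\sqrt n$ \citep{CG2017}. If $\Sigma$ is known, this barrier vanishes for least squares, which is root-$n$ consistent up to nearly linear sparsity in Gaussian models \citep{CG2017,JM2018}. The theory for debiased quantile and composite quantile regression in \cite{BCK2015} and \cite{ZKL2014} applies below $\sqrt n$. This leaves a basic question. In the range of sparsity where least squares is root-$n$ consistent, can some estimator dispense with moment conditions and retain an efficiency advantage?

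In this work we answer the question for bounded covariates, the usual alternative to the sub-Gaussian assumption. The answer changes at $s=n^{3/4}$. The design conditions are given in (A1) below; they hold whenever $\bx$ is centered and bounded with $\Sigma={\rm I}_p$.

\begin{itemize}
\item[(i)] \emph{Minimax rate} (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Let $n\leq p\leq n^{O(1)}$ and $n\gtrsim s\log^3n$. Assume only that $\varepsilon$ falls in some interval of length two with probability at least $0.9$. Then the minimax rate for $\beta_1^*$ is
\[
n^{-1/2}+s\,n^{-5/4},
\]
up to logarithmic factors in the second term.

\item[(ii)] \emph{Efficiency of least squares} (Theorem~\ref{thm:gm}). Let $s\geq n^\gamma$ with $\gamma>3/4$, and $p/n\to\infty$. Fix an infinitely divisible error law with a Lipschitz log-density, and reveal it to the statistician. There is a bounded design with $\Sigma={\rm I}_p$ under which the asymptotic minimax variance is at least $\var(\varepsilon)$. Debiased least squares attains this value if it is finite and $s\log^3(np)=o(n)$.

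\item[(iii)] \emph{Infinite variance} (Theorems~\ref{thm:gm} and~\ref{thm:power}). In the setting of (ii), infinite variance rules out uniform root-$n$ consistency. For densities with power tails, such as the Cauchy, and $p\geq n^{3/2}$, the loss is a power of $n$.
\end{itemize}

For example, median regression halves the variance of least squares under Laplace errors when $p$ is fixed. By (ii), none of this gain can be guaranteed above the threshold. The design responsible is classical: its active part is a random fraction of a two-level factorial experiment with all interactions included.

The exponent comes from the following count. A coefficient smaller than $n^{-1/2}$ cannot be detected, and $s$ such coefficients have total $\ell_1$-norm about $s/\sqrt n$. In a factorial design with about $n$ cells, a function with spikes of height $T$ in $k$ random cells has a dense coefficient vector of $\ell_1$-norm about $T\sqrt k$. We show that this vector can be randomly rounded to an $s$-sparse one with undetectable entries, keeping the spikes, provided $T\sqrt k\ll s/\sqrt n$. The spikes then act as outliers, and heavy-tailed noise can conceal $k\approx\sqrt n$ of them. This allows $T\approx s/n^{3/4}$, and the spikes move the target coefficient by $kT/n\approx s/n^{5/4}$. Least squares is unharmed because its score is linear. For the upper bound we construct a pilot estimator whose error has no more spikes than this count allows.

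Our results add to those of \cite{MZ2022} in two ways. They show what can and cannot be achieved for a single coefficient when weak signals are present. They also show that joint sub-Gaussianity is a substantive assumption in robust regression: if it is added to (A1), root-$n$ estimation without moments extends to $s\log^3(np)\leq n^\gamma$ for every $\gamma<1$ (Corollary~\ref{cor:subg}). For least squares with finite-variance errors it makes no such difference.

The closest recent work concerns higher-order orthogonal moments, which tolerate slowly converging nuisance estimates \citep{MSZ2018,BJW2024,JMS2025,CST2026}. Our correction step is of this kind. \cite{ET2026} find the smallest variance among second-order orthogonal moments, and \cite{JMS2025} prove lower bounds for partially linear models with black-box nuisance estimates. Our lower bounds cover all estimators in an exactly sparse linear model whose design and error laws are both known. The known error law also separates (ii) from the Gauss--Markov theorem of \cite{H2022}, where the error law is unrestricted. Unattainable information bounds were exhibited in other models by \cite{RB1990} and \cite{RR1997}. We are not aware of an earlier appearance of the $n^{3/4}$ threshold in this problem.

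Section~\ref{sec:2} describes the estimators. Section~\ref{sec:3} states the upper and lower bounds and what rem ains open. Proofs are in the appendix.

\section{Sparse regression without moment conditions}
\label{sec:2}

\subsection{Preliminaries}

The data $\{(\bx_i,y_i)\}_{i=1}^n$ are independent copies of $(\bx,y)$, where
\begin{equation}\label{model}
y=\bx\T\bbeta^*+\varepsilon,\qquad \bbeta^*\in\BB_0(s):=\{\bbeta\in\RR^p:\|\bbeta\|_0\leq s\}.
\end{equation}
The error is independent of $\bx$ and has distribution function $F$. It need not be centered, so it absorbs any intercept. The target is $\beta_1^*$. We take $n\geq10$, $p\geq2$ and $1\leq s\leq p$, and write
\[
L=\log(np),\qquad r_i(\bbeta)=y_i-\bx_i\T\bbeta,\qquad \|\bu\|_\Sigma^2=\bu\T\Sigma\bu .
\]
Fix a constant $B\geq2$.

\begin{itemize}
\item[(A1)] $\EE\bx=\mathbf 0$ and $\|\bx\|_\infty\leq B$. The smallest eigenvalue of $\Sigma=\EE(\bx\bx\T)$ is at least $B^{-2}$. The vector $\Sigma^{-1}\be_1$ is known, and $z:=\be_1\T\Sigma^{-1}\bx$ satisfies $|z|\leq B$.
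\end{itemize}

Here $\be_1$ is the first coordinate vector, so that $\EE z=0$ and $\EE(z\,\bx\T\bDelta)=\Delta_1$ for every $\bDelta\in\RR^p$. Let $\tilde\bbeta$ be a pilot estimator computed from the first $m$ observations, and put $r_i=r_i(\tilde\bbeta)$. The debiased least squares estimator is
\begin{equation}\label{ls}
\hat\beta_1^{\rm LS}=\tilde\beta_1+\frac1{n-m}\sum_{i>m}z_i(r_i-\bar r),\qquad \bar r=\frac1{n-m}\sum_{i>m}r_i .
\end{equation}

Now replace the residual by a bounded score $\psi(r_i)$, such as a smoothed composite quantile score. With $U=\bx\T(\bbeta^*-\tilde\bbeta)$ and $\bar\psi(u)=\EE\psi(\varepsilon+u)$, the conditional bias is $\EE[z\{\bar\psi(U)-U\}]$. One can make $\bar\psi$ very nearly linear close to zero, but not on the whole line. The bias is therefore governed by the probability that $U$ is large. Under (A1), the usual $\ell_2$ error bound and Chebyshev's inequality limit this probability only to about $s/n$. The pilot below reduces it to about $(s/n)^2$.

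\subsection{A quantile-balanced pilot and a pairwise correction}

For $1\leq k\leq n$, let $\cA_k$ be the collection of sets
\[
\bigg\{\bx\in[-B,B]^p:\ \sum_{l=1}^k\varsigma_l\,x_{j_l}\geq Bq\bigg\},\qquad \varsigma_l\in\{\pm1\},\quad j_l\in\{1,\ldots,p\},\quad q\in\mathbb Z .
\]
Indices may repeat. For such a set $A$, put $N(A)=\#\{i\leq m:\bx_i\in A\}$, and let $\hat F_A(\cdot\,;\bbeta)$ be the empirical distribution function of $\{r_i(\bbeta):i\leq m,\ \bx_i\in A\}$. Call $\bbeta$ \emph{balanced} if there is a distribution function $G$ such that
\begin{equation}\label{balanced}
N(A)\,\|\hat F_A(\cdot\,;\bbeta)-G\|_\infty^2\leq2kL\quad\text{for all }k\leq n\text{ and }A\in\cA_k\text{ with }N(A)>0 .
\end{equation}
The pilot $\tilde\bbeta$ is any measurably chosen balanced element of $\BB_0(s)$, or $\mathbf 0$ if there is none.

Like CQR, this criterion uses the fact that the residual quantiles at $\bbeta^*$ do not depend on $\bx$. It checks this on every sparse halfspace, with a tolerance that reflects the complexity of the halfspace. It is related in spirit to regression depth \citep{RH1999} and to multiresolution residual criteria \citep{DK2001}.

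On the remaining observations define, for $\omega>0$,
\begin{equation}\label{psi}
\hat\Psi(\omega)=\frac{\sum_{i,j>m}z_i\sin\{\omega(r_i-r_j)\}}{\omega\sum_{i,j>m}\cos\{\omega(r_i-r_j)\}}
=\frac1\omega\,{\rm Im}\,\frac{\sum_{i>m}z_ie^{\ii\omega r_i}}{\sum_{i>m}e^{\ii\omega r_i}},
\end{equation}
with value zero if the denominator vanishes. This is a Newton-type step for a smooth loss on pairwise differences. The characteristic function of $\varepsilon$ cancels from its population version, a device familiar from deconvolution \citep{LV1998}. Given an integer $K\geq1$ and a bandwidth $h>0$, our estimator is
\begin{equation}\label{est}
\hat\beta_1=\tilde\beta_1+\sum_{l=1}^K\lambda_l\hat\Psi(l/h),\qquad\text{where}\quad\sum_{l=1}^K\lambda_l\,l^{2j}=\ind(j=0),\quad 0\leq j<K .
\end{equation}
The $\lambda_l$ are the Richardson extrapolation weights. For $K=2$ they are $4/3$ and $-1/3$.

\subsection{Selection of tuning parameters}

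We use $m=\lfloor n/2\rfloor$ in \eqref{est} and $m=\lceil(nsL^3)^{1/2}\rceil$ in \eqref{ls}. The default choice in \eqref{est} is
\begin{equation}\label{tuning}
K=2,\qquad h=\max\{4,\ sL^{5/2}n^{-3/4}\}.
\end{equation}
The bandwidth is measured in units fixed by the following condition.

\begin{itemize}
\item[(A2)] $\PP(|\varepsilon-\alpha|\leq1)\geq0.9$ for some $\alpha\in\RR$.
\end{itemize}

Every distribution satisfies (A2) after rescaling. No density, symmetry or moment is required.

\section{Statistical analysis}
\label{sec:3}

In the upper bounds, $C$ and the constants implied by $\lesssim$ depend only on $B$ and $K$ unless stated otherwise. We write $\PP_{\bx}$ and $\EE_{\bx}$ for integration over a fresh covariate vector with the pilot held fixed.

\subsection{Pilot error and smoothing bias}

\begin{proposition}\label{prop:pilot}
Assume (A1), (A2) and $CsL^3\leq m\leq n$, with $C$ sufficiently large. Put $\bDelta=\bbeta^*-\tilde\bbeta$. With probability at least $1-2/n$,
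\begin{equation}\label{l2}
\|\bDelta\|_\Sigma^2\lesssim sL^2/m,
\end{equation}
and there is a number $u_0$ such that
\begin{equation}\label{tail}
\PP_{\bx}\big(|\bx\T\bDelta-u_0|\geq\tau\big)\lesssim\frac{s^2L^4}{m^2}\,(\tau^{-2}+\tau^{-4})\quad\text{for all }\tau>0 .
\end{equation}
Without (A2), the same holds with constants that also depend on $F$.
\end{proposition}

Bound \eqref{l2} is the Lasso rate up to a logarithmic factor. It needs neither a small-ball condition nor the restricted nonlinear impact condition of \cite{BC2011}. Estimation of the whole vector in $\ell_2$-norm thus has no threshold at $n^{3/4}$. The proof uses Maurey's sampling argument, as in the margin bounds of \cite{SFBL1998} and the restricted isometry bounds of \cite{RV2008}.

The next result converts a tail bound for the pilot into an error bound for $\hat\beta_1$.

\begin{proposition}\label{prop:bias}
Assume (A1), (A2), $m=\lfloor n/2\rfloor$ and $h\geq2K$. Condition on the first $m$ observations, fix any $u_0\in\RR$, and put
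\[
V=\bx\T(\bbeta^*-\tilde\bbeta)-u_0,\qquad \mu=\EE_{\bx}\min(|V|/h,1)^{2K}.
\]
There is $c_0=c_0(B,K)>0$ such that, if $\mu\leq c_0$ and $1\leq t\leq c_0n$, then with probability at least $1-e^{-t}$,
\[
|\hat\beta_1-\beta_1^*|\lesssim h\sqrt{t/n}+h\mu+\EE_{\bx}\{|V|\ind(|V|>h)\}.
\]
\end{proposition}

\subsection{Minimax rate of convergence}

\begin{theorem}\label{thm:upper}
Assume (A1), (A2) and $n\geq CsL^3$, with $C$ sufficiently large. For $1\leq t\leq n/C$, the estimator \eqref{est} with tuning \eqref{tuning} satisfies
\[
|\hat\beta_1-\beta_1^*|\lesssim\sqrt t\,\bigg(\frac1{\sqrt n}+\frac{sL^{5/2}}{n^{5/4}}\bigg)
\]
with probability at least $1-e^{-t}-2/n$.
\end{theorem}

In particular, the parametric rate holds, with no logarithmic loss and no moment condition, whenever $sL^{5/2}\lesssim n^{3/4}$ and $n\geq CsL^3$. Joint sub-Gaussianity extends this range.

\begin{corollary}\label{cor:subg}
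Assume (A1), (A2) and $\PP(|\bx\T\bu|>\nu_0\|\bu\|_\Sigma\,t)\leq2e^{-t^2/2}$ for all $\bu$ and $t\geq0$. Let $sL^3\leq n^\gamma$ for a fixed $\gamma<1$. If $K\geq1/(2-2\gamma)$ is fixed and $h=2K$, then $\hat\beta_1-\beta_1^*=O_{\PP}(n^{-1/2})$ uniformly over $\BB_0(s)$.
\end{corollary}

All our lower bounds use the following design. Let $M=2^d$ with $4\leq M\leq p$, and let $\chi_0\equiv1,\chi_1,\ldots,\chi_{M-1}$ be the Walsh characters on $\{0,1\}^d$. They take the values $\pm1$ and form an orthonormal basis for the uniform distribution. Draw a \emph{cell} $g$ uniformly from $\{0,1\}^d$, and set $x_j=\chi_j(g)$ for $1\leq j<M$. Independently, draw $x_M,\ldots,x_p$ i.i.d.\ from a fixed symmetric $C^\infty$ density $\kappa$ with unit variance and support in $[-2,2]$. We call this design $\mathsf H(M,p)$. It has $\Sigma={\rm I}_p$ and $z=x_1$, and it satisfies (A1) with $B=2$.

We compare \eqref{model} with the \emph{dense model}, in which one observes $(g_i,y_i)$, $i\leq n$, with
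\begin{equation}\label{dense}
y_i=\sum_{j=0}^{M-1}w_j\chi_j(g_i)+\varepsilon_i,\qquad \bw\in\cW(a):=\Big\{\bw\in\RR^M:\max_{j\neq1}|w_j|\leq a\Big\}.
\end{equation}
The main step is to show that the sparse model is at least as hard as this one.

\begin{proposition}\label{prop:round}
Let $n^{3/4}\leq s\leq n$ and $n/2\leq M\leq\min(n^2,p)$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $F$ is the convolution of $N(0,1/16)$ with an arbitrary law, which may depend on $n$, and $a\leq s/(M\sqrt n\log^5n)$.
\item[(b)] $F$ is fixed and has a positive density with Lipschitz logarithm, $p\geq2M$, and $a\leq s/(Mn^{1/2+\delta})$ for a fixed $\delta>0$.
\end{itemize}
Then, for every estimator $\hat\theta$ in model \eqref{model} with design $\mathsf H(M,p)$, there is a randomized estimator $\hat\theta'$ in model \eqref{dense} such that, for every measurable $\ell:\RR\to[0,1]$,
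\[
\sup_{\bw\in\cW(a)}\EE\,\ell(\hat\theta'-w_1)\leq\sup_{\bbeta^*\in\BB_0(s)}\EE\,\ell(\hat\theta-\beta_1^*)+o(1).
\]
The $o(1)$ term is uniform in $\hat\theta$, $\ell$ and the admissible values of $(s,M,p,a)$, and also in $F$ in case (a).
\end{proposition}

The rounding is done by matching moments, a technique from functional estimation \citep{LNS1999}. The next proposition says that the dense model contains a version of the contamination model of \cite{H1964}. Its second part is a cell-by-cell calculation of the kind used by \cite{RTLV2009}.

\begin{proposition}\label{prop:cells}
Let $F$ have a positive density $f$. Let $Q_{+1}$ and $Q_{-1}$ be laws on $[-T,T]$ with means $\theta$ and $-\theta$, each giving mass at least $1-\eta$ to $\{0\}$, where $(\log M)/M\leq\eta\leq1/2$. Suppose $f(\cdot-u)\leq\Gamma f$ for all $u$ in their supports. Draw $W(g)\sim Q_{\chi_1(g)}$ independently over the cells, and let $\bw$ be the vector of Walsh coefficients of $W$.
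\begin{itemize}
\item[(a)] With probability at least $1-2/M$, both $|w_1-\theta|$ and $\max_{j\neq1}|w_j|$ are at most
\begin{equation}\label{adef}
a:=5T\sqrt{\eta\log(M)/M}.
\end{equation}
\item[(b)] Let $P$ be the law of the data in \eqref{dense} under this prior. Let $P^\circ$ be their law when $y_i=W_i+\varepsilon_i$, with $W_i\sim Q_{\chi_1(g_i)}$ drawn afresh for each $i$. Then
\[
{\rm KL}(P\,\|\,P^\circ)\leq2\Gamma^2\eta^2\,\frac{n^2}{M}\,e^{2\Gamma n/M}.
\]
\end{itemize}
\end{proposition}

Together, the two propositions show that Theorem~\ref{thm:upper} is sharp.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,n_0>0$ with the following property. For $n\geq n_0$ and $1\leq s\leq n\leq p$, there are a design $\mathsf H(M,p)$ and an error law satisfying (A2) such that every estimator $\hat\theta$, which may depend on both, obeys
\[
\sup_{\bbeta^*\in\BB_0(s)}\PP\bigg\{|\hat\theta-\beta_1^*|\geq c\bigg(\frac1{\sqrt n}+\frac{s}{n^{5/4}\log^6n}\bigg)\bigg\}\geq\frac13 .
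\]
\end{theorem}

The least favorable error law is a symmetric Gaussian mixture. Its density is Lipschitz and is bounded below at the quantile levels $5\%,\ldots,95\%$, with absolute constants. Hence the lower bound persists under the density condition of \cite{MZ2022} at their default levels, and under symmetry.

\subsection{Efficiency of least squares}

The error law in Theorem~\ref{thm:lower} changes with $n$. We now fix it and assume the following.

\begin{itemize}
\item[(A3)] $F$ has a positive density $f$, and $|\log f(u)-\log f(v)|\leq l_0|u-v|$ for all $u,v\in\RR$.
\end{itemize}

Let $\sigma$ range over the finite signed measures with compact support and total mass zero. Define
\[
J(\sigma)=\int\frac{(f*\sigma)^2}{f},\qquad \cV(F)=\sup\bigg\{\frac1{J(\sigma)}:\int u\,\sigma({\rm d}u)=1\bigg\}.
\]
This is the bound of \cite{B1949} for unbiased estimation of a location parameter from a single observation. For many familiar laws it is the variance.

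\begin{proposition}\label{prop:id}
If $F$ satisfies (A3) and is infinitely divisible, then $\cV(F)=\var(\varepsilon)$, where $\var(\varepsilon)=\infty$ if $\EE\varepsilon^2=\infty$.
\end{proposition}

This covers the logistic law, the symmetric and asymmetric Laplace laws, and every Student $t$ law \citep{G1976}, including the Cauchy.

\begin{theorem}\label{thm:gm}
Fix $F$ and let $n\to\infty$.
\begin{itemize}
\item[(a)] Assume (A3), $p/n\to\infty$ and $s\geq n^\gamma$ for some $\gamma>3/4$. There are designs $\mathsf H(M,p)$ under which, for every sequence of estimators $\hat\theta$ and every $A>0$,
\begin{equation}\label{gm}
\liminf_{n\to\infty}\sup_{\bbeta^*\in\BB_0(s)}\EE\min\big\{n(\hat\theta-\beta_1^*)^2,\,4A^2\big\}\geq\frac1{1/\cV(F)+\pi^2/A^2}.
\end{equation}
If $\cV(F)=\infty$, then $\sqrt n(\hat\theta-\beta_1^*)$ is not bounded in probability uniformly over $\BB_0(s)$.
\item[(b)] Assume (A1), $\EE\varepsilon^2<\infty$ and $sL^3=o(n)$. Then, uniformly over $\BB_0(s)$,
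\[
\sqrt{n/\EE z^2}\,\big(\hat\beta_1^{\rm LS}-\beta_1^*\big)\to N\big(0,\var(\varepsilon)\big)\quad\text{in distribution}.
\]
\end{itemize}
\end{theorem}

The right side of \eqref{gm} tends to $\cV(F)$ as $A\to\infty$. Thus, when both parts apply and $F$ is infinitely divisible, the asymptotic minimax variance under these designs is exactly $\var(\varepsilon)$, and least squares is efficient. The exponent $3/4$ in (a) cannot be lowered: for polynomial $p$ and $s\leq n^\gamma$ with $\gamma<3/4$, Theorem~\ref{thm:upper} gives root-$n$ consistency even under Cauchy errors.

For power tails the failure of the parametric rate is polynomial. Infinite divisibility is not needed here.

\begin{theorem}\label{thm:power}
Assume (A3) and $f(u)\asymp(1+|u|)^{-1-\nu}$ on $\RR$ for some $\nu\in(0,2)$. Let $p\geq n^{3/2}$ and $s\geq n^\gamma$ with $\gamma\in(3/4,1)$, and fix
\[
0<\zeta<\frac{(2-\nu)(4\gamma-3)}{16+2\nu}.
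\]
For all large $n$ there is a design $\mathsf H(M,p)$ under which every estimator satisfies
\[
\sup_{\bbeta^*\in\BB_0(s)}\PP\big(|\hat\theta-\beta_1^*|\geq n^{-1/2+\zeta}\big)\geq1/3 .
\]
\end{theorem}

Three points remain open. We do not claim that the exponent in Theorem~\ref{thm:power} is sharp, so the exact rate for a fixed infinite-variance law is undetermined. The logarithmic factors in Theorems~\ref{thm:upper} and~\ref{thm:lower} do not match. Finally, the pilot is defined by a combinatorial search, and we do not know whether the rate in Theorem~\ref{thm:upper} is attainable in polynomial time.

\appendix

\section{Proof of main results}

\subsection{Proof of Proposition~\ref{prop:pilot}}

\emph{Step 1: a good event.} We have $|\cA_k|\leq(2p)^k(2k+2)\leq(10p)^k\leq e^{kL}$. Given the covariates, the errors with $\bx_i\in A$ are i.i.d.\ from $F$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{M1990} gives
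\[
\PP\big\{N(A)\|\hat F_A(\cdot\,;\bbeta^*)-F\|_\infty^2>2kL\big\}\leq2e^{-4kL}.
\]
If $m\PP_{\bx}(A)\geq16kL$, Chernoff's bound gives $\PP\{N(A)\leq m\PP_{\bx}(A)/2\}\leq e^{-2kL}$. By a union bound, with probability at least $1-2/n$, the vector $\bbeta^*$ satisfies \eqref{balanced} with $G=F$, and
\begin{equation}\label{chern}
\PP_{\bx}(A)\leq\{2N(A)+16kL\}/m\quad\text{for all }k\leq n,\ A\in\cA_k .
\end{equation}
We work on this event. Then $\tilde\bbeta$ is balanced, with some distribution function $G$.

Assume $\bDelta\neq\mathbf 0$, as otherwise there is nothing to prove. Put $R=\|\bDelta\|_1$ and $U(\bx)=\bx\T\bDelta$, and let $u_0$ be a median of $U(\bx_1),\ldots,U(\bx_m)$. We first show that
\begin{equation}\label{tailR}
\PP_{\bx}(|U-u_0|\geq\tau)\lesssim\frac{R^2L^2}{m}\,(\tau^{-2}+\tau^{-4})\quad\text{for all }\tau>0 .
\end{equation}
Since $|U-u_0|\leq2BR$, we may assume $\tau\leq2BR$. Let $k=\lceil384B^2R^2L/\tau^2\rceil$, so that $k\lesssim R^2L/\tau^2$. If $k>n$, then \eqref{tailR} is trivial, so assume $k\leq n$.

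\emph{Step 2: approximation by sparse halfspaces.} Draw $j_1,\ldots,j_k$ independently with $\PP(j_l=j)=|\Delta_j|/R$, and put
\[
\tilde U(\bx)=\frac Rk\sum_{l=1}^k{\rm sign}(\Delta_{j_l})\,x_{j_l}.
\]
For each $\bx\in[-B,B]^p$, Hoeffding's inequality shows that $|\tilde U(\bx)-U(\bx)|>\tau/8$ has probability at most $2\exp\{-k\tau^2/(128B^2R^2)\}\leq2n^{-3}$. By a union bound and Markov's inequality, some realization satisfies $|\tilde U-U|\leq\tau/8$ at $\bx_1,\ldots,\bx_m$ and also outside a set of $\PP_{\bx}$-measure at most $1/n$. Fix such a realization.

Because $BR/k\leq\tau/8$, there are integer multiples $t_-$ and $t_+$ of $BR/k$ with
\[
t_--u_0\in[\tau/8,\tau/4],\qquad t_+-u_0\in[3\tau/4,7\tau/8].
\]
The disjoint sets $A_-=\{\tilde U\leq t_-\}$ and $A_+=\{\tilde U\geq t_+\}$ belong to $\cA_k$, and
\begin{equation}\label{incl}
\PP_{\bx}(U\geq u_0+\tau)\leq\PP_{\bx}(A_+)+1/n .
\end{equation}
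Every sample point with $U\leq u_0$ lies in $A_-$, so $N(A_-)\geq m/2\geq N(A_+)$. Sample points in $A_-$ have $U\leq u_0+3\tau/8$, and those in $A_+$ have $U\geq u_0+5\tau/8$.

\emph{Step 3: comparison of residual distributions.} Suppose $N(A_+)>0$, and let $\epsilon=\{2kL/N(A_+)\}^{1/2}$. Recall that $r_i(\tilde\bbeta)=\varepsilon_i+U(\bx_i)$. For any $u\in\RR$ and $u'=u+u_0+3\tau/8$,
\begin{align*}
F(u)-\epsilon&\leq\hat F_{A_-}(u;\bbeta^*)\leq\hat F_{A_-}(u';\tilde\bbeta)\leq\hat F_{A_+}(u';\tilde\bbeta)+2\epsilon\\
&\leq\hat F_{A_+}(u-\tau/4;\bbeta^*)+2\epsilon\leq F(u-\tau/4)+3\epsilon .
\end{align*}
The interval in (A2) is covered by $\lfloor8/\tau\rfloor+1$ half-open intervals of length $\tau/4$. Hence
\begin{equation}\label{conc}
\sup_u\{F(u)-F(u-\tau/4)\}\geq0.1\min(\tau,1).
\end{equation}
It follows that $N(A_+)\lesssim kL/\min(\tau,1)^2$. Together with \eqref{chern} and \eqref{incl}, this bounds the upper tail in \eqref{tailR}. For the lower tail, reflect the two thresholds about $u_0$ and repeat the argument. Condition (A2) is used only in \eqref{conc}, which holds for any $F$ with a constant depending on $F$.

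\emph{Step 4: bounding $R$.} Let $D=\|\bDelta\|_\Sigma$. Since $\bDelta$ is $2s$-sparse, $R\leq B\sqrt{2s}\,D$. Using $\EE_{\bx}U=0$ and \eqref{tailR},
\begin{align*}
D^2\leq\EE_{\bx}(U-u_0)^2&\leq\frac{D^2}4+\int_{D/2}^{2BR}2\tau\,\PP_{\bx}(|U-u_0|\geq\tau)\dd\tau\\
&\leq\frac{D^2}4+C'\frac{R^2L^2}m\bigg(\log\frac{4BR}D+\frac1{D^2}\bigg)
\leq\frac{D^2}4+C''\frac{sL^3}mD^2+C''\frac{sL^2}m .
\end{align*}
For $m\geq4C''sL^3$ this yields \eqref{l2}. Then $R^2\lesssim s^2L^2/m$, and \eqref{tailR} gives \eqref{tail}. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}

All expectations are conditional on the pilot. Put $\delta=\mu^{1/(2K)}$, and choose $c_0$ so small that $K\delta\leq1/8$. Let $\omega=l/h\leq1/2$ with $1\leq l\leq K$. By (A2), $|\EE e^{\ii\omega\varepsilon}|\geq0.9\cos(1/2)-0.1>2/3$. Moreover,
\[
|\EE e^{\ii\omega V}-1|\leq\EE\min(K|V|/h,2)\leq2K\delta\leq1/4 .
\]
The residuals are distributed as $\varepsilon+u_0+V$, with $\varepsilon$ independent of $(z,V)$. Thus $|\EE e^{\ii\omega r_i}|\geq1/2$, and
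\[
\frac{\EE(z_ie^{\ii\omega r_i})}{\EE e^{\ii\omega r_i}}=\frac{\EE(ze^{\ii lV/h})}{\EE e^{\ii lV/h}}=:\Upsilon_l .
\]
Apply Hoeffding's inequality to the real and imaginary parts of the $2K$ sums in \eqref{psi}. For $1\leq t\leq c_0n$, with probability at least $1-e^{-t}$,
\begin{equation}\label{stoch}
\max_{l\leq K}\big|\hat\Psi(l/h)-(h/l)\,{\rm Im}\,\Upsilon_l\big|\lesssim h\sqrt{t/n}.
\end{equation}

If $\delta=0$, then $\Upsilon_l=0$ and $\Delta_1=\EE(zV)=0$, and we are done. Otherwise let $v=(V/h)\ind(|V|\leq h)$. Then $\EE|v|^j\leq\delta^j$ for $j\leq2K$, and $\PP(|V|>h)\leq\mu$. By Taylor's formula and $\EE z=0$,
\[
\EE(ze^{\ii lV/h})=\mathsf P_1(\ii l\delta)+O(\mu),\qquad \EE e^{\ii lV/h}=\mathsf P_0(\ii l\delta)+O(\mu),
\]
where
\[
\mathsf P_1(\xi)=\sum_{j=1}^{2K-1}\frac{\EE(zv^j)}{\delta^j}\frac{\xi^j}{j!},\qquad \mathsf P_0(\xi)=1+\sum_{j=1}^{2K-1}\frac{\EE v^j}{\delta^j}\frac{\xi^j}{j!}.
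\]
On $|\xi|\leq1/4$ we have $|\mathsf P_0-1|\leq1/3$ and $|\mathsf P_1|\leq B$. So $\mathsf P_1/\mathsf P_0$ is analytic and bounded there. Its Taylor coefficients $b_j$ are real, with $b_0=0$ and $b_1\delta=\EE(zv)$. Cauchy's estimates give
\[
\Upsilon_l=\sum_{j=1}^{2K-1}b_j(\ii l\delta)^j+O(\mu).
\]
Taking imaginary parts removes the even powers, and the weights in \eqref{est} remove the powers $3,5,\ldots,2K-1$. Therefore
\[
\sum_{l=1}^K\lambda_l\,(h/l)\,{\rm Im}\,\Upsilon_l=\EE\{zV\ind(|V|\leq h)\}+O(h\mu).
\]
Since $\EE(zV)=\beta_1^*-\tilde\beta_1$ and $|z|\leq B$, the claim follows from \eqref{stoch}. \qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:subg}}

Work on the event of Proposition~\ref{prop:pilot}, and take $u_0$ from \eqref{tail}. Let $\rho=s^2L^4/n^2\in[n^{-2},1]$. Splitting the integral at $\rho^{1/4}$,
\[
\mu=\frac1{h^4}\int_0^h4\tau^3\,\PP_{\bx}(|V|\geq\tau)\dd\tau\lesssim\frac{\rho+\rho\log(h/\rho^{1/4})+\rho h^2}{h^4}\lesssim\frac{\rho L}{h^2}.
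\]
Similarly, $\EE_{\bx}\{|V|\ind(|V|>h)\}\lesssim\rho/h$. By \eqref{tuning}, $\rho L\leq h^2/\sqrt n$. Hence $\mu\lesssim n^{-1/2}$, so $\mu\leq c_0$ because $n\geq C$. Both bias terms in Proposition~\ref{prop:bias} are $O(h/\sqrt n)$, which proves the theorem.

For the corollary, take $u_0=0$. Sub-Gaussianity and \eqref{l2} give $\EE_{\bx}|V|^{2K}=O\{(sL^2/n)^K\}=O(n^{-1/2})$. Each bias term in Proposition~\ref{prop:bias} is at most $h^{1-2K}\EE_{\bx}|V|^{2K}$. \qed

\subsection{Proof of Proposition~\ref{prop:round}}

Throughout, $n$ is sufficiently large. In case (b), constants may depend on $\kappa$, $\delta$ and the Lipschitz constant $l_0$ of $\log f$.

\emph{Step 1: one extra coefficient smooths the errors.} In case (a), put $\tilde\varepsilon=\varepsilon$ and skip this step. In case (b), put $\tilde\varepsilon=\varepsilon+\xi/\sqrt n$, where $\xi\sim\kappa$ is independent of everything else. Let $\tilde f$ be the density of $\tilde\varepsilon$.

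Fix $\bbeta$ supported on $\{1,\ldots,M-1\}$, and compare two laws for the data. Under the first, the coefficient vector is $\bbeta$ and the errors are copies of $\tilde\varepsilon$. Under the second, the errors are copies of $\varepsilon$, and one extra coefficient $n^{-1/2}$ is placed at a uniformly random index in $\{M,\ldots,p\}$. The density of the second law with respect to the first is the average over $j\in\{M,\ldots,p\}$ of
\[
\Lambda_j=\prod_{i=1}^n\frac{f\{r_i(\bbeta)-x_{ij}/\sqrt n\}}{\tilde f\{r_i(\bbeta)\}}.
\]
Under the first law, and given the residuals, all these factors are independent, have mean one and equal $1+O(n^{-1/2})$. Hence the $\Lambda_j$ are uncorrelated, with $\EE\Lambda_j^2\leq(1+C/n)^n$. The $\chi^2$-divergence between the two laws is at most $e^C/(p-M+1)=o(1)$.

\emph{Step 2: a derivative bound.} Let $\Phi:\RR^n\to[0,1]$ be measurable, let $\boldsymbol\varsigma\in\{\pm1\}^n$, and put $G(u)=\EE\Phi(\tilde{\boldsymbol\varepsilon}+u\boldsymbol\varsigma)$. We claim that, for every $k\geq1$,
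\begin{equation}\label{deriv}
\|G^{(k)}\|_\infty\leq\sqrt{k!}\,(4\sqrt n)^k\ \text{ in case (a)},\qquad \|G^{(k)}\|_\infty\leq C_kn^{k/2}\ \text{ in case (b)}.
\end{equation}
By translating $\Phi$, it suffices to consider $u=0$. In case (a), differentiate the density of the Gaussian component in the direction $\boldsymbol\varsigma$. This gives $|G^{(k)}(0)|\leq(4\sqrt n)^k\EE|H_k(Z)|$, where $Z\sim N(0,1)$ and the Hermite polynomial $H_k$ satisfies $\EE H_k^2(Z)=k!$.

In case (b), let $S_j=\tilde f^{(j)}/\tilde f$. In the convolution defining $\tilde f^{(j)}$, put one derivative on $f$ and the others on the density of $\xi/\sqrt n$. We have $|f'|\leq l_0f$ almost everywhere, and $f$ changes by a bounded factor over intervals of length $4/\sqrt n$. Hence, for $j\geq1$,
\[
\|S_j\|_\infty\leq C_jn^{(j-1)/2},\qquad \EE S_j(\tilde\varepsilon)=\int\tilde f^{(j)}=0 .
\]
These bounds justify differentiation under the integral sign, and Leibniz's rule gives
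\[
|G^{(k)}(0)|\leq\EE\bigg|\sum_{j_1+\cdots+j_n=k}\binom{k}{j_1,\ldots,j_n}\prod_{i=1}^n\varsigma_i^{j_i}S_{j_i}(\tilde\varepsilon_i)\bigg| .
\]
Group the terms according to $I=\{i:j_i>0\}$. Different groups are orthogonal in $L^2$. A group with $|I|=l$ is bounded by $C_kn^{(k-l)/2}$, and there are at most $n^l$ such groups. The second moment of the sum is thus at most $kC_k^2n^k$, which proves \eqref{deriv}.

\emph{Step 3: rounding one coefficient.} Set
\[
(k,b)=\big(\lceil\log n\rceil,\ n^{-1/2}/8\big)\ \text{ in case (a)},\qquad (k,b)=\big(\lceil6/\delta\rceil,\ n^{-(1+\delta)/2}\big)\ \text{ in case (b)},
\]
and let $\vartheta=s/(2M)\leq1$. The assumption on $a$ implies $k^4a/b\leq\vartheta/2$; in particular $a\leq b/2$. Let $v$ have the law $(1-\vartheta)\delta_0+\vartheta\,{\rm Unif}[-b,b]$, where $\delta_u$ denotes a point mass. For $|w|\leq a$, we construct a law $\mu_w$ that gives mass $1-\vartheta$ to zero and has the same first $k-1$ moments as $w+v$.

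Let $\lambda={\rm Unif}[-b/2,b/2]$, and let $\cL_j$ be the Legendre polynomials. The kernel
\[
\cK(w,t)=\sum_{j=0}^{k-1}(2j+1)\cL_j(2w/b)\cL_j(2t/b)
\]
satisfies $\int\cK(w,t)\mathsf P(t)\,\lambda({\rm d}t)=\mathsf P(w)$ for every polynomial $\mathsf P$ of degree less than $k$. On $[-1,1]$ we have $|\cL_j|\leq1$ and $|\cL_j'|\leq j(j+1)/2$. Hence $|\cK(w,t)-\cK(0,t)|\leq k^4|w|/b\leq\vartheta/2$ for $|t|\leq b/2$. Define
\[
\mu_w=(1-\vartheta)\delta_0+\vartheta\,{\rm Unif}[w-b,w+b]+(1-\vartheta)\{\cK(w,\cdot)-\cK(0,\cdot)\}\lambda .
\]
The second term dominates $(\vartheta/2)\lambda$, and the third has total mass zero. So $\mu_w$ is a probability measure with $\mu_w(\{0\})=1-\vartheta$. By the reproducing property, its first $k-1$ moments are those of $w+v$.

Both laws are supported on $[-2b,2b]$. For any $G$ as in Step 2, Taylor's formula and \eqref{deriv} give
\begin{equation}\label{swap}
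\bigg|\int G\dd\mu_w-\EE G(w+v)\bigg|\leq\frac{2(2b)^k}{k!}\|G^{(k)}\|_\infty=O(n^{-3}).
\end{equation}
Indeed, the middle expression is at most $2/\sqrt{k!}$ in case (a), and is $O(n^{-k\delta/2})$ in case (b).

\emph{Step 4: the reduction.} Given data from \eqref{dense}, generate the covariates $x_{ij}$, $j\geq M$, and independent copies $v_2,\ldots,v_{M-1}$ of $v$. Add $\sum_{j=2}^{M-1}v_j\chi_j(g_i)$ to $y_i$, and in case (b) also add an independent copy of $\xi/\sqrt n$. Let $\hat\theta'$ be $\hat\theta$ applied to the resulting data. These data follow a linear model with errors $\tilde\varepsilon_i$, intercept $w_0$, and coefficients $w_1$ and $w_j+v_j$, $2\leq j<M$.

We change this law in three stages. First, remove the intercept. By \eqref{deriv} with $k=1$, this costs $O(a\sqrt n)=o(1)$ in total variation. Second, replace each $w_j+v_j$ in turn by an independent draw from $\mu_{w_j}$. Given the covariates and the other coefficients, the probability of any event is a function $G$ of the $j$-th coefficient as in Step 2, with $\varsigma_i=\chi_j(g_i)$. By \eqref{swap}, the total cost is $O(Mn^{-3})=o(1)$. Third, in case (b), apply Step 1 conditionally on the coefficients.

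The result is a mixture of laws of the form $y=\bx\T\bbeta^*+\varepsilon$, all with $\beta_1^*=w_1$. The number of non-zero coefficients is at most $2+{\rm Bin}(M-2,\vartheta)$. Since $M\vartheta=s/2$ and $s\geq n^{3/4}$, it exceeds $s$ with probability $o(1)$. All bounds are uniform over $\bw\in\cW(a)$, and $0\leq\ell\leq1$. \qed

\subsection{Proof of Proposition~\ref{prop:cells}}

(a) We have $w_j=M^{-1}\sum_gW(g)\chi_j(g)$ and $\EE W(g)=\theta\chi_1(g)$, so $\EE w_j=\theta\ind(j=1)$. The centered summands are independent, bounded by $2T$, and have variance at most $\eta T^2$. By Bernstein's inequality, with probability at least $1-2M^{-2}$,
\[
M|w_j-\EE w_j|\leq2T\sqrt{\eta M\log M}+3T\log M\leq Ma .
\]
A union bound over $j$ gives the claim.

(b) Given $g_1,\ldots,g_n$, both laws are products over the cells. Consider a cell that contains $N$ observations, and let $Q$ be the law of its spike. Write $f_u=f(\cdot-u)$ and $\bar f=f*Q\geq f/2$, and put
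\[
\mathsf k(u,u')=\int\frac{(f_u-\bar f)(f_{u'}-\bar f)}{\bar f}=\int\frac{f_uf_{u'}}{\bar f}-1 .
\]
For independent $W,W'\sim Q$, we have $\EE\mathsf k(W,W')=0$ and $|\mathsf k(W,W')|\leq2\Gamma$. By the Cauchy--Schwarz inequality,
\[
\{\EE\mathsf k^2(W,W')\}^{1/2}\leq\EE\mathsf k(W,W)=\int\frac{\var(f_W)}{\bar f}\leq2\,\EE\int\frac{(f_W-f)^2}f\leq2\Gamma\eta .
\]
The $\chi^2$-divergence between the two laws within the cell is therefore
\[
\EE\{1+\mathsf k(W,W')\}^N-1=\sum_{j=2}^N\binom Nj\EE\mathsf k^j(W,W')\leq4\Gamma^2\eta^2\binom N2(1+2\Gamma)^{N-2}.
\]
For $N\sim{\rm Bin}(n,1/M)$, we have $\EE\{N(N-1)(1+2\Gamma)^{N-2}\}\leq(n/M)^2e^{2\Gamma n/M}$. Now use ${\rm KL}\leq\chi^2$ and sum over the $M$ cells. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $M$ be the power of two in $(n/2,n]$, and put $T=s/(n^{3/4}\log^6n)$. If $T\leq1$, take $\varepsilon\sim N(0,1/16)$. Le Cam's two-point bound for $\bbeta^*=\pm c'n^{-1/2}\be_1$, with $c'$ small, gives the claim.

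Now let $T>1$. Take $\varepsilon=Z/4+T\,\Xi$, where $Z\sim N(0,1)$ and, independently, $\PP(\Xi=j)\propto100^{-|j|}$ for $j\in\mathbb Z$. Since $\PP(\Xi=0)=99/101$, condition (A2) holds. Also $f(\cdot\pm T)\leq\Gamma f$ with $\Gamma=100$.

Put $\eta=c_1/\sqrt n$ for a small absolute constant $c_1$. For $t\in\{\pm1\}$, apply Proposition~\ref{prop:cells} with
\[
Q_z=(1-\eta)\delta_0+\eta\,\delta_{ztT},\quad z\in\{\pm1\},\qquad \theta=t\eta T,
\]
and denote the two resulting laws by $P_t$ and $P_t^\circ$. The radius \eqref{adef} satisfies $a=o(\eta T)$ and
\[
a\lesssim Tn^{-3/4}\sqrt{\log n}=\frac{s}{n^{3/2}\log^{11/2}n}.
\]
So case (a) of Proposition~\ref{prop:round} applies for large $n$.

Proposition~\ref{prop:cells}(b) gives ${\rm KL}(P_t\,\|\,P_t^\circ)\lesssim c_1^2$. The laws $P_t^\circ$ are products, and
\[
{\rm KL}(P_{+1}^\circ\,\|\,P_{-1}^\circ)\leq2n\eta^2\int\frac{(f_T-f_{-T})^2}f\leq4\Gamma c_1^2 .
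\]
By Pinsker's inequality and the triangle inequality, we can fix $c_1$ so that $P_{+1}$ and $P_{-1}$ are within $1/10$ in total variation.

The sign of any randomized estimator $\hat\theta'$ then differs from $t$ with average probability at least $0.45$. With probability $1-o(1)$, we have $\bw\in\cW(a)$ and $|w_1-t\eta T|\leq\eta T/2$. Consequently,
\[
\sup_{\bw\in\cW(a)}\PP\big(|\hat\theta'-w_1|\geq\eta T/2\big)\geq0.45-o(1).
\]
Proposition~\ref{prop:round}, with an indicator loss, transfers this bound to the sparse model. Finally, $\eta T/2\geq(c_1/4)(1+T)/\sqrt n$. \qed

\subsection{Proof of Proposition~\ref{prop:id}}

If $\EE\varepsilon^2<\infty$, then $\int u\,\sigma({\rm d}u)=\int(y-\EE\varepsilon)(f*\sigma)(y)\dd y$. The Cauchy--Schwarz inequality gives $\cV(F)\leq\var(\varepsilon)$.

For the reverse inequality, let $v_0\geq0$ be the Gaussian variance and $\Pi$ the L\'evy measure of $F$. Then $\var(\varepsilon)=v_0+\int u^2\,\Pi({\rm d}u)$, with both sides infinite together \citep[Section~25]{S1999}. For $T>1$, let $\Pi_T$ be the restriction of $\Pi$ to $\{1/T\leq|u|\leq T\}$, and put $v_T=\int u^2\,\Pi_T({\rm d}u)$. Write $\varepsilon=Y_0+Y_T+\varepsilon'$ with independent summands, where $Y_0\sim N(0,v_0)$ and $Y_T$ is a centered compound Poisson variable with intensity $\Pi_T$.

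Let $\psi$ be bounded and measurable. Conditioning on the number of jumps of $Y_T$ gives Mecke's identity
\[
\EE\{Y_T\psi(\varepsilon)\}=\int u\,\{\EE\psi(\varepsilon+u)-\EE\psi(\varepsilon)\}\,\Pi_T({\rm d}u).
\]
Put $Y_0'=Tv_0[\exp\{Y_0/(Tv_0)-1/(2T^2v_0)\}-1]$ if $v_0>0$, and $Y_0'=0$ otherwise. The Gaussian shift formula gives
\[
\EE\{Y_0'\psi(\varepsilon)\}=Tv_0\{\EE\psi(\varepsilon+1/T)-\EE\psi(\varepsilon)\}.
\]
Moreover, $\EE Y_0'=0$ and $\var(Y_0')\to v_0$ as $T\to\infty$.

Now take $\sigma=\int u(\delta_u-\delta_0)\,\Pi_T({\rm d}u)+Tv_0(\delta_{1/T}-\delta_0)$. The two identities say that $\{(f*\sigma)/f\}(\varepsilon)=\EE(Y_T+Y_0'\mid\varepsilon)$. Thus $J(\sigma)\leq v_T+\var(Y_0')$, while $\int u\,\sigma({\rm d}u)=v_T+v_0$. After normalizing $\sigma$,
\[
\cV(F)\geq\frac{(v_T+v_0)^2}{v_T+\var(Y_0')}\longrightarrow\var(\varepsilon)\quad\text{as }T\to\infty .
\]
This completes the proof. \qed

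\subsection{Proof of Theorem~\ref{thm:gm}}

(a) Since $\BB_0(s)$ grows with $s$, we may assume $\gamma<1$ and $s=\lceil n^\gamma\rceil$. Let $M$ be the largest power of two not exceeding $\min(p/2,n\log n)$. Then $M/n\to\infty$.

Fix $A>0$ and a signed measure $\sigma$ on some interval $[-T,T]$, with total mass zero and first moment one. Let $\sigma_1$ be the sum of the restriction of $|\sigma|$ to $\RR\setminus\{0\}$ and its reflection about zero, and put $\sigma_0=\sigma_1-\sigma_1(\RR)\delta_0$. For $|t|\leq A$ and $z\in\{\pm1\}$, define
\[
Q_z=\delta_0+n^{-1/2}(A\sigma_0+zt\sigma).
\]
For large $n$ this is a probability measure with mean $zt/\sqrt n$. Proposition~\ref{prop:cells} applies with $\theta=t/\sqrt n$, $\eta=2A\sigma_1(\RR)/\sqrt n$ and $\Gamma=e^{l_0T}$. Denote the resulting laws by $P_t$ and $P_t^\circ$. Uniformly in $t$,
\[
{\rm KL}(P_t\,\|\,P_t^\circ)=O(n/M)=o(1),\qquad a=o(n^{-1/2}),\qquad aM\sqrt n=O(n^{3/4}\log n).
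\]
The last bound shows that case (b) of Proposition~\ref{prop:round} holds for any $\delta\in(0,\gamma-3/4)$.

Under $P_t^\circ$ the observations are independent. Given $g_i$ with $\chi_1(g_i)=z$, the density of $y_i$ is
\[
f\cdot\bigg[1+\frac1{\sqrt n}\bigg\{A\,\frac{f*\sigma_0}f+zt\,\frac{f*\sigma}f\bigg\}\bigg].
\]
Both ratios are bounded by (A3). The Fisher information about $t$ in the whole sample therefore tends to $J(\sigma)$, uniformly in $|t|\leq A$.

Give $t$ the prior density $A^{-1}\cos^2\{\pi t/(2A)\}$ on $[-A,A]$, whose Fisher information is $\pi^2/A^2$. By the van Trees inequality \citep{GL1995}, the Bayes mean squared error is at least the reciprocal of the sum of the prior information and the average sample information. Apply this to the projection of $\sqrt n\,\hat\theta'$ onto $[-A,A]$, whose squared error is at most $\min\{(\sqrt n\,\hat\theta'-t)^2,4A^2\}$. Averaging over $t$ and $P_t^\circ$, we obtain
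\[
\EE\min\{(\sqrt n\,\hat\theta'-t)^2,4A^2\}\geq\frac1{J(\sigma)+\pi^2/A^2}-o(1).
\]
This loss is bounded and Lipschitz. At a cost of $o(1)$ we may thus replace $P_t^\circ$ by $P_t$, replace $t$ by $\sqrt n\,w_1$, and restrict to $\bw\in\cW(a)$. Proposition~\ref{prop:round} then shows that the left side of \eqref{gm} is at least $1/\{J(\sigma)+\pi^2/A^2\}$. The design does not depend on $\sigma$ or $A$, so optimizing over $\sigma$ proves \eqref{gm}.

If $\cV(F)=\infty$, the left side of \eqref{gm} is at least $A^2/\pi^2$ for every $A$. Uniform boundedness in probability would make it $o(A^2)$ as $A\to\infty$, a contradiction.

(b) Here $m/n\to0$ and $m/(sL^3)\to\infty$. By Proposition~\ref{prop:pilot}, $\|\bDelta\|_\Sigma\to0$ in probability, uniformly over $\BB_0(s)$. With $\bar z=(n-m)^{-1}\sum_{i>m}z_i$,
\[
\hat\beta_1^{\rm LS}-\beta_1^*=\frac1{n-m}\sum_{i>m}z_i(\varepsilon_i-\EE\varepsilon)+\frac1{n-m}\sum_{i>m}(z_i\bx_i\T\bDelta-\Delta_1)-\bar z\,(\bar r-\EE\varepsilon).
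\]
Given the pilot, the second term is centered with variance at most $B^2\|\bDelta\|_\Sigma^2/(n-m)$. The third term is $O_{\PP}(1/n)$. The first does not depend on $\bbeta^*$. Since $|z|\leq B$ and $\EE z^2\geq B^{-2}$, it obeys Lindeberg's central limit theorem. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

Constants in this proof may depend on $f$. We may assume $s=\lceil n^\gamma\rceil$. Choose $\zeta'<(4\gamma-3)/(8+\nu)$ with $\zeta'(1-\nu/2)>\zeta$, and set
\[
T=n^{\zeta'},\qquad \eta=\frac{T^{-\nu/2}}{\sqrt n\log n}.
\]
Let $M$ be the power of two in $[nT^{2+\nu},2nT^{2+\nu})$. Since $\zeta'(2+\nu)<2/5$, we have $2M\leq n^{3/2}\leq p$ for large $n$.

Let $\lambda_{+1}={\rm Unif}[0,T]$ and $\lambda_{-1}={\rm Unif}[-T,0]$. For $t\in\{\pm1\}$, apply Proposition~\ref{prop:cells} with $Q_z=(1-\eta)\delta_0+\eta\lambda_{zt}$ and $\theta=t\eta T/2$. The tail assumption allows $\Gamma\asymp T^{1+\nu}$. Hence $\Gamma n/M\to0$ and ${\rm KL}(P_t\,\|\,P_t^\circ)\lesssim\log^{-2}n$.

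Next, $f*\lambda_{\pm1}\leq1/T$ everywhere, and $(f*\lambda_{\pm1})(y)\lesssim f(y)$ for $|y|>2T$. Thus $\int(f*\lambda_{\pm1})^2/f\lesssim T^\nu$, and
\[
{\rm KL}(P_{+1}^\circ\,\|\,P_{-1}^\circ)\lesssim n\eta^2T^\nu=\log^{-2}n .
\]
So $P_{+1}$ and $P_{-1}$ are within $o(1)$ in total variation.

The radius \eqref{adef} satisfies $a=o(\eta T)$ and $aM\sqrt n\lesssim n^{3/4}T^{2+\nu/4}$. By the choice of $\zeta'$, case (b) of Proposition~\ref{prop:round} holds for some $\delta>0$. The last paragraph of the proof of Theorem~\ref{thm:lower} now shows that every estimator errs by at least $\eta T/4$ with probability at least $1/2-o(1)$, for some $\bbeta^*\in\BB_0(s)$. For large $n$, $\eta T/4\geq n^{-1/2+\zeta}$. \qed

\end{document}
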